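\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Stable completion of generic matrices at a fixed level\\ of the sum-of-squares hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cosse constructed graphs on which generic rank-$r$ matrices are completed exactly and stably at a level of the sum-of-squares hierarchy that grows with the number of steps in the sampling pattern. We prove that level $\lfloor r/2\rfloor+2$ suffices on every $r$-closable graph, a class that contains his. Given a bound on the entries, level $\lceil r/2\rceil+1$ suffices, and for small noise the relaxation returns the rank-$r$ least squares estimator, whose error is optimal to first order. We also prove that some local density of the graph is necessary. For $r\ge3$, completing every generic $n\times n$ matrix requires level $n^{\Omega(1)}$ on certain Ramanujan graphs and level $n/\mathrm{polylog}(n)$ on sparse random graphs, even when the completion is unique.
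\end{abstract}

\section{Introduction}

Let $X_0$ belong to the manifold $\mathcal M(m\times n;r)$ of real $m\times n$ matrices of rank $r$. In the completion problem one observes the entries of $X_0$ on a set $E\subset[m]\times[n]$, possibly with noise, and must recover the others. The set $E$ is the edge set of a bipartite graph $G$ whose vertices are the rows and the columns. The problem arises in recommendation systems, in computer vision and, for Gram matrices, in sensor localization.

The known guarantees are mostly of two kinds, to which we return in Section~\ref{sec:related}.
\begin{itemize}
\item When $G$ is random or an expander, a small convex program recovers $X_0$, provided that its singular vectors are incoherent \cite{CT,Recht,BJ}.
\item Algebraic and combinatorial conditions on $G$ make the completion unique for all generic $X_0$ \cite{KTT,PBN,GJJV}, but do not in general supply a convex program that finds it.
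\end{itemize}
The sum-of-squares (sos) hierarchy can combine the two. Its level $t$ is a semidefinite program of size $(mn)^{O(t)}$, so the central question is which level a given graph requires.

\section{Main contributions}

In rank one, level $2$ is exact and stable on every connected graph \cite{CD}. For higher rank, the guarantee that we improve is the following.

\begin{theorem}[Cosse {\cite[Proposition 2]{Cosse}}]\label{thm:cosse}
Fix $r$, and let $G$ be a $C(r)$-graph, a union of nested staircase walks with $\kappa$ steps. Then generic rank-$r$ matrices are completed on $G$, exactly and stably, at level $O(\kappa)$.
\end{theorem}

Since $\kappa$ can grow linearly with the dimension, this level does not give a program of polynomial size. The paper \cite{Cosse} also expects tractable completion on all graphs that can be filled in by a chain of minors, and asks whether a slightly larger semidefinite program removes the need for incoherence on random graphs and expanders. We obtain the following results.
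\begin{itemize}
\item The level does not depend on $\kappa$, $m$ or $n$. On every graph that can be filled in by minors, trace minimization succeeds at level $\lfloor r/2\rfloor+2$ (Theorem~\ref{thm:trace}). The same level works on graphs where no entry can be filled in by a minor, and with auxiliary variables level $2$ works in every rank (Corollaries~\ref{cor:blocks} and~\ref{cor:two}).
\item Given a bound on the entries, level $\lceil r/2\rceil+1$ succeeds with an explicit stability constant. For small noise the relaxation is tight and its error is optimal to first order (Theorem~\ref{thm:box}).
\item On locally sparse graphs the hierarchy fails on an open set of matrices, up to levels that can be almost linear in $n$ (Theorem~\ref{thm:lower}). For this hierarchy, the question about incoherence therefore has a negative answer.
\end{itemize}

\subsection{Main results}

\subsubsection{Mathematical preliminaries}

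We assume that $m,n>r$ and that some entry is missing. For a matrix $M$, we write $M_E$ for its restriction to $E$ and $\|M\|_\infty$ for the largest modulus of an entry. The data are a vector $Y\in\R^E$ with $\|Y-(X_0)_E\|_2\le\eps$.

\begin{definition}[see \cite{KT,KTT}]
The graph $G$ is \emph{$r$-closable in $\ell$ rounds} if there are sets $E=E_0\subset\dots\subset E_\ell=[m]\times[n]$ with the following property. For each $f=(i,j)\in E_k\setminus E_{k-1}$ there are $r$ rows $I\not\ni i$ and $r$ columns $J\not\ni j$ such that every position of the block $B_f=(I\cup\{i\})\times(J\cup\{j\})$, other than $f$, lies in $E_{k-1}$. We fix such blocks and call $\Delta_f=\det(X_0)_{I,J}$ the \emph{pivot} of $f$. A rank-$r$ matrix is \emph{regular} if all its pivots are nonzero.
\end{definition}

The proofs of Propositions 1 and 2 of \cite{Cosse} fill in the missing entries one at a time from minors of order $r+1$. In other words, they show that the graphs considered there are $r$-closable. The chains in equation (1) of \cite{Cosse} are also instances of the definition.

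The regular matrices form an open subset of $\mathcal M(m\times n;r)$ of full measure. Some exceptional set is unavoidable: changing one unobserved entry of a matrix of rank $r-1$ does not affect the data.

Let $X$ be a matrix of variables, let $Z=X-X_0$, and let $h_f$ be the minor of $X$ on $B_f$. Replace the variables $X_e$, $e\in B_f\setminus\{f\}$, one after the other by the entries of $X_0$. Since $h_f(X_0)=0$, telescoping gives
\begin{equation}\label{eq:tel}
h_f=\pm\Delta_fZ_f+\sum_{e\in B_f\setminus\{f\}}Z_e\,q_e .
\end{equation}
Here $q_e$ is a cofactor in which some variables have been replaced by entries of $X_0$. In particular $\deg q_e\le r$.

\subsubsection{Sums-of-squares}

We use the moment form of the hierarchy \cite{Laurent}. Let $\cL_t$ be the set of linear functionals $L$ on the polynomials in $X$ of degree at most $2t$ such that
\[
L(1)=1,\qquad L(p^2)\ge0\quad(\deg p\le t),\qquad L(hq)=0\quad(\deg hq\le2t),
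\]
where $h$ runs over the minors of order $r+1$. The minors first appear at level $\lceil(r+1)/2\rceil$. Let $\cL_t(R)\subset\cL_t$ be the compact set on which also
\[
L\big((R^2-X_e^2)p^2\big)\ge0\qquad(e\in[m]\times[n],\ \deg p\le t-1).
\]
Evaluation $\ev_M$ at a matrix of rank at most $r$ belongs to $\cL_t$, and to $\cL_t(R)$ if $\|M\|_\infty\le R$. The estimate attached to $L$ is the matrix $L(X)$.

The trace of the moment matrix is $\tr L=\sum_{|\alpha|\le t}L(X^{2\alpha})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trbound}
|L(X^\alpha)|\le\tr L\qquad(|\alpha|\le2t).
\end{equation}
We study two semidefinite programs:
\begin{align}
&\min\ \Phi(L):=L\big(\|X_E-Y\|_2^2\big)\quad\text{over }L\in\cL_t(R),\tag{LS}\label{LS}\\
&\min\ \tr L\quad\text{over }L\in\cL_t\text{ with }\big|L\big((X_e-Y_e)X^\alpha\big)\big|\le\eps\tr L\quad(e\in E,\ |\alpha|\le2t-1).\tag{TR}\label{TR}
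\end{align}
By \eqref{eq:trbound}, $\ev_{X_0}$ is feasible for \eqref{TR} and the minimum is attained. For $\eps=0$, \eqref{TR} is the trace minimization used in \cite{CD,Cosse}, written for the minors. In \cite{Cosse} the observed values are substituted into the minors before the degree is truncated. This only adds valid constraints, and these are implied by ours at level $t+r$.

\subsubsection{Bounded case}

Let $T$ be the tangent space of $\mathcal M(m\times n;r)$ at $X_0$, and put
\[
\sigma=\min\{\|M_E\|_2:\ M\in T,\ \|M\|_F=1\}.
\]

\begin{theorem}\label{thm:box}
Let $G$ be $r$-closable in $\ell$ rounds, let $X_0$ be regular, and let $R>\|X_0\|_\infty$. Put $\delta=\min_f|\Delta_f|$ and $\Gamma=(r+2)!\,R^r/\delta$. Let $\hat L$ minimize \eqref{LS} at a level $t\ge\lceil r/2\rceil+1$, and let $\hat X=\hat L(X)$.
\begin{enumerate}
\item[(a)] For every $\eps\ge0$ we have $\|\hat X-X_0\|_\infty\le2\Gamma^\ell\eps$. If $\eps=0$, then $\hat L=\ev_{X_0}$.
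\item[(b)] There is $\eps_0>0$ such that, for $\eps\le\eps_0$, the minimizer is unique and equals $\ev_{\hat X}$. The matrix $\hat X$ has rank $r$ and minimizes $\|M_E-Y\|_2$ over all matrices $M$ of rank at most $r$. Moreover $\sigma>0$ and
\[
\|\hat X-X_0\|_F\le\eps/\sigma+O(\eps^2).
\]
\end{enumerate}
The threshold $\eps_0$ and the implied constant depend only on $X_0$, $G$, $R$ and $t$.
\end{theorem}

For even $r$, this is the first level at which the minors appear. The constant $1/\sigma$ cannot be improved by any method. Indeed, let $M\in T$ attain $\sigma$. For a suitable $s=\eps/\sigma-O(\eps^2)$ there are two rank-$r$ matrices $X_0\pm sM+O(s^2)$ that are both compatible with the data $Y=(X_0)_E$. Every estimator errs by at least $\eps/\sigma-O(\eps^2)$ on one of them.

The proof rests on the following lemma. Its point is that each round of the closure costs a constant factor but no degree. Write $\|p\|_L=L(p^2)^{1/2}$.

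\begin{lemma}\label{lem:key}
Under the hypotheses of Theorem~\ref{thm:box}, every $L\in\cL_t(R)$ satisfies
\[
\max_{f\in[m]\times[n]}\|Z_f\|_L\le\Gamma^\ell\max_{e\in E}\|Z_e\|_L .
\]
If the right-hand side is zero, then $L=\ev_{X_0}$.
\end{lemma}

\begin{proof}
The definition of $\cL_t(R)$ gives $\|X_ep\|_L\le R\|p\|_L$ for $\deg p\le t-1$. Hence $\|aX^\beta\|_L\le R^{|\beta|}\|a\|_L$ when $a$ is affine and $|\beta|\le t-1$. A monomial of degree at most $2t-2$ is a product of two monomials of degree at most $t-1$. By Cauchy--Schwarz, for affine $a$ and $b$,
\begin{equation}\label{eq:abq}
|L(abX^\alpha)|\le R^{|\alpha|}\|a\|_L\|b\|_L\qquad(|\alpha|\le2t-2).
\end{equation}
Multiply \eqref{eq:tel} by $Z_f$ and apply $L$. Since $r+2\le2t$, we have $L(h_fZ_f)=0$. Each $q_e$ is a signed sum of $r!$ products of $r$ factors, and each factor is a variable or a number of modulus at most $R$. So \eqref{eq:abq} yields
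\[
\delta\|Z_f\|_L^2\le r!\,R^r\,\|Z_f\|_L\sum_{e\in B_f\setminus\{f\}}\|Z_e\|_L .
\]
The sum has $r(r+2)$ terms, so $\|Z_f\|_L\le\Gamma\max_{e\in B_f\setminus\{f\}}\|Z_e\|_L$. As $\Gamma\ge1$, induction on the rounds proves the inequality.

Finally, a polynomial of degree at most $2t$ that vanishes at $X_0$ is a combination of terms $Z_ebX^\alpha$ with $b$ affine and $|\alpha|\le2t-2$. If all $\|Z_e\|_L$ vanish, then $L$ vanishes on these terms by \eqref{eq:abq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
(a) We have $\Phi(\hat L)\le\Phi(\ev_{X_0})\le\eps^2$. The triangle inequality gives $\|Z_e\|_{\hat L}\le2\eps$ for $e\in E$. Now apply Lemma~\ref{lem:key} and $|\hat L(Z_f)|\le\|Z_f\|_{\hat L}$.

(b) Below, $C$ denotes constants that depend only on $X_0,G,R,t$. Let $X^*$ minimize $\|M_E-Y\|_2$ over the matrices with rank at most $r$ and $\|M\|_\infty\le R$. Lemma~\ref{lem:key}, applied to $\ev_{X^*}$, gives $\|X^*-X_0\|_\infty\le2\Gamma^\ell\eps$. For small $\eps$, therefore, $\|X^*\|_\infty<R$ and the pivots of $X^*$ have modulus at least $\delta/2$. In particular $X^*$ has rank $r$.

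The bound on the entries is inactive. Indeed, let $M$ have rank at most $r$ and satisfy $\|M_E-Y\|_2\le\eps$. Solving the equations $h_f(M)=0$ round by round shows that $M\to X_0$ as $\eps\to0$. So $X^*$ is a minimizer among all matrices of rank at most $r$.

Let $W$ equal $X^*_E-Y$ on $E$ and zero elsewhere, so that $\|W\|_F\le\eps$. Fix the rows $I$ and columns $J$ of one pivot. For $f=(i,j)\in I^c\times J^c$, let $g_f$ be the minor on $(I\cup\{i\})\times(J\cup\{j\})$. These minors define the rank-$r$ matrices near $X^*$. On $I^c\times J^c$, the gradient $\nabla g_f(X^*)$ has a single nonzero entry, equal to $\pm\det X^*_{I,J}$ and located at $f$. The Lagrange condition at $X^*$ thus gives
\[
W=\sum_f\lambda_f\nabla g_f(X^*),\qquad|\lambda_f|\le2\eps/\delta .
\]

Put $Z^*=X-X^*$ and, for $L\in\cL_t(R)$, put $Q(L)=L(\|Z^*_E\|_2^2)$. Lemma~\ref{lem:key} applies with $X^*$ in place of $X_0$ and gives $\|Z^*_e\|_L^2\le CQ(L)$ for all positions $e$. By Taylor's formula,
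\[
g_f=\langle\nabla g_f(X^*),Z^*\rangle+\sum_{e,e'}Z^*_eZ^*_{e'}q_{ee'},
\]
where the $q_{ee'}$ have degree at most $r-1$ and coefficients bounded by $C$. Since $L(g_f)=0$, inequality \eqref{eq:abq} gives $|\langle W,L(Z^*)\rangle|\le C\eps Q(L)$. Consequently
\begin{equation}\label{eq:growth}
\Phi(L)-\Phi(\ev_{X^*})=Q(L)+2\langle W,L(Z^*)\rangle\ge(1-C\eps)Q(L).
\end{equation}
For $C\eps<1$, a minimizer has $Q(\hat L)=0$, and Lemma~\ref{lem:key} gives $\hat L=\ev_{X^*}$.

It remains to bound the error. Applying Lemma~\ref{lem:key} to evaluations along curves through $X_0$ shows that $\sigma>0$. Taking $L=\ev_{X_0}$ in \eqref{eq:growth} gives $\|(X^*-X_0)_E\|_2\le\eps+O(\eps^2)$. The matrix $X^*-X_0$ has norm $O(\eps)$, so it lies within $O(\eps^2)$ of $T$. The definition of $\sigma$ finishes the proof.
\end{proof}

\subsubsection{General case}

We now drop the bound on the entries and return to the setting of Theorem~\ref{thm:cosse}.

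\begin{theorem}\label{thm:trace}
Let $G$ be $r$-closable, let $X_0$ be regular, and let $t\ge\lfloor r/2\rfloor+2$. There is $C=C(X_0,G,t)$ such that, for every $\eps\ge0$, every minimizer $\hat L$ of \eqref{TR} satisfies
\[
|\hat L(X^\alpha)-X_0^\alpha|\le C\eps\qquad(|\alpha|\le2t).
\]
In particular the recovery is exact when $\eps=0$.
\end{theorem}

We prove this for general polynomial systems. Consider equations of degree at most $D$, where $D\ge2$, in a vector of variables $x$. Suppose they hold at a point $x_0$ whose coordinates in a set $E$ are observed, and put $z=x-x_0$. Define $\cL_t$ and \eqref{TR} with these equations in place of the minors.

\begin{definition}
A \emph{chain} is a sequence $a_1,a_2,\dots$ of linear forms in $z$ that spans all such forms, in which each $a_k$ is either some $z_e$ with $e\in E$, or satisfies
\begin{equation}\label{eq:chain}
a_k=h+\sum_{j<k}a_jq_j,\qquad\deg q_j\le D-1,
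\end{equation}
for some linear combination $h$ of the equations.
\end{definition}

\begin{proposition}\label{prop:chain}
If a chain exists and $2t\ge D+2$, then there is $C$, independent of $Y$ and $\eps$, such that every minimizer of \eqref{TR} satisfies $|\hat L(x^\alpha)-x_0^\alpha|\le C\eps$ for $|\alpha|\le2t$.
\end{proposition}

\begin{proof}
Let $\mathfrak m$ be the space of polynomials of degree at most $t$ that vanish at $x_0$. Let $\mathcal K$ be the closed cone of linear functionals $H$ on polynomials of degree at most $2t$ such that
\[
H(1)=0,\qquad H(p^2)\ge0\quad(p\in\mathfrak m),\qquad\tr H\le0,
\]
and such that $H$ vanishes on the multiples of the equations. Put
\[
\rho(H)=\max\{|H(z_ex^\alpha)|:\ e\in E,\ |\alpha|\le2t-1\}.
\]
Since $\ev_{x_0}$ is feasible, $\hat L-\ev_{x_0}$ lies in $\mathcal K$. The data constraints and \eqref{eq:trbound} give
\[
\rho(\hat L-\ev_{x_0})\le2\eps\tr\hat L\le2\eps\tr\ev_{x_0}.
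\]
It suffices to prove that $H\in\mathcal K$ and $\rho(H)=0$ imply $H=0$. Compactness of the unit sphere of $\mathcal K$ then gives $\|H\|\le C\rho(H)$ on $\mathcal K$.

So let $\rho(H)=0$. We show by induction on $k$ that
\begin{equation}\label{eq:null}
H(a_kq)=0\qquad(\deg q\le2t-2).
\end{equation}
This holds when $a_k$ is an observed coordinate. Otherwise write $a=a_k$ as in \eqref{eq:chain}. Since $\deg(q_ja)\le D\le2t-2$, the induction hypothesis gives $H(a)=0$ and $H(a^2)=0$. Thus $a$ lies in the kernel of the positive semidefinite form $(p,q)\mapsto H(pq)$ on $\mathfrak m$.

Suppose that $az^\beta$ lies in this kernel and $|\beta|\le t-3$. For any coordinate $z_i$ we have $az^\beta z_i^2\in\mathfrak m$, and hence
\[
H\big((az^\beta z_i)^2\big)=H\big(az^\beta\cdot az^\beta z_i^2\big)=0 .
\]
It follows that $az^\beta$ lies in the kernel whenever $|\beta|\le t-2$. Every $\alpha$ with $1\le|\alpha|\le2t-2$ splits as $\beta+\gamma$ with $|\beta|\le t-2$ and $1\le|\gamma|\le t$, so $H(az^\alpha)=0$. Together with $H(a)=0$, this proves \eqref{eq:null}.

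The $a_k$ span all linear forms in $z$, so $H$ vanishes on polynomials of degree at most $2t-1$. Therefore $0\ge\tr H=\sum_{|\alpha|=t}H(z^{2\alpha})$. Each term is nonnegative, hence zero. By Cauchy--Schwarz, $H$ also vanishes on the monomials in $z$ of degree $2t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
By \eqref{eq:tel}, the forms $Z_f$, listed round by round, are a chain with $D=r+1$. The condition $2t\ge r+3$ is equivalent to $t\ge\lfloor r/2\rfloor+2$.
\end{proof}

When the blocks $B_f$ are known, as they are for a graph designed in advance, the level can be made independent of the rank.

\begin{corollary}\label{cor:two}
Let $G$ be $r$-closable and let $X_0$ be regular. For each missing $f=(i,j)$, with pivot rows $I$ and columns $J$, introduce $r$ new variables $c_f$. Replace the minors by the quadratic equations
\[
X_{kj}-X_{k,J}\,c_f=0\qquad(k\in I\cup\{i\}).
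\]
Then \eqref{TR} is exact and stable at level $2$, with a moment matrix of side $O((rmn)^2)$.
\end{corollary}

\begin{proof}
At $X_0$ the equations hold with $c_f^0=(X_0)_{I,J}^{-1}(X_0)_{I,j}$, and
\[
X_{kj}-X_{k,J}c_f=Z_{kj}-Z_{k,J}c_f-(X_0)_{k,J}(c_f-c_f^0).
\]
The equations with $k\in I$ allow us to append the coordinates of $c_f-c_f^0$ to the chain. The equation with $k=i$ then allows us to append $Z_f$. Apply Proposition~\ref{prop:chain} with $D=2$.
\end{proof}

Chains also exist on graphs that are not closable. The next example uses the column patterns of \cite{PBN}.

\begin{corollary}\label{cor:blocks}
For $r\ge2$, $m\ge r+7$ and $n=r(m-r)$, there is a graph with $r(m+n-r)$ edges in which every $(r+1)\times(r+1)$ block misses at least two entries, and on which the conclusion of Theorem~\ref{thm:trace} holds for generic $X_0$.
\end{corollary}

\begin{proof}
Put $p=m-r+2\ge9$. Take the triples $\{b,b+1,b+3\}$ for $1\le b\le p-3$, and the triple $\{1,5,p\}$. Any two of them share at most one point. Any $k\ge2$ triples of the first kind cover at least $k+3$ points, so any $k$ of all the triples cover at least $k+2$. Adding the rows $p+1,\dots,m$ to each triple gives sets $S_1,\dots,S_{m-r}$ of size $r+1$. Two of these share at most $r-1$ rows, and any $k$ of them cover at least $k+r$ rows.

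Split the columns into groups $J_1,\dots,J_{m-r}$ of size $r$, and let $E=\bigcup_bS_b\times J_b$. A block that misses at most one entry has $r$ complete columns. These must form some $J_b$, and its rows must be $S_b$. Its last column then misses at least two entries, a contradiction.

Let $w_b\in\R^m$ be the vector of signed maximal minors of $(X_0)_{S_b,J_b}$, supported on $S_b$. It lies in the left kernel of $X_0$. We claim that the $w_b$ are generically independent; it is enough to give one example. Take a generic $(m-r)\times m$ matrix whose rows are supported on the sets $S_b$. By Hall's theorem its maximal minors are all nonzero, so its kernel has a basis $U\in\R^{m\times r}$ whose maximal minors are all nonzero. For $X_0=UV^\top$ with $V$ generic, the $w_b$ are nonzero multiples of the rows of that matrix. This proves the claim.

Each form $w_b^\top Z_{\cdot j}$ satisfies \eqref{eq:chain}. For $j\in J_b$ it is a combination of observed forms. For $j\notin J_b$, telescope the minor on $S_b\times(J_b\cup\{j\})$ as in \eqref{eq:tel}. A vector orthogonal to all $w_b$ lies in the column space of $X_0$, and it is zero if it also vanishes on some $S_b$. So these forms and the observed ones span all linear forms in $Z$, and Proposition~\ref{prop:chain} applies.
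\end{proof}

\subsubsection{Locally sparse graphs}

All the graphs above contain small dense subgraphs. We now show that a fixed level requires some density of this kind.

\begin{definition}
For $r=2$, call $G$ \emph{$t$-sparse} if its girth exceeds $48t$. For $r\ge3$, call $G$ \emph{$t$-sparse} if every subgraph with $k$ vertices, $1\le k\le88t$, has fewer than $12k/11$ edges.
\end{definition}

\begin{theorem}\label{thm:lower}
Fix $r\ge2$, $t\ge1$ and a position $f$. There is a nonempty open set $\mathcal U\subset\mathcal M(m\times n;r)$ with the following property. Let $X_0\in\mathcal U$, let $G$ be any $t$-sparse graph with $f\notin E$, and let $\eps=0$. Then, at level $t$,
\[
|L(X_f)-(X_0)_f|\ge\tfrac12\|X_0\|_\infty
\]
for every minimizer $L$ of \eqref{TR}, and for some minimizer $L$ of \eqref{LS}, whatever the bound $R\ge\|X_0\|_\infty$.
\end{theorem}

The idea is that data coming from a matrix of rank $r-1$ have many true completions of rank $r$. A measure on these completions is positive definite modulo relations that are all local. On a sparse graph the local relations deform with the data, so the measure deforms to a feasible functional for all nearby data.

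Call a vertex set $S$ \emph{closed} if it contains all neighbors of each of its rows, and contains every path of length $2$ or $4$ that joins two distinct columns of $S$. Intersections of closed sets are closed, so each set $A$ has a smallest closed superset $\cl A$. Call $S$ \emph{small} if $S=\cl A$ for some $A$ with $|A|\le8t$.

\begin{lemma}\label{lem:closure}
If $G$ is $t$-sparse and $S$ is small, then the vertices of $G[S]$ can be ordered so that each has at most $r-1$ earlier neighbors.
\end{lemma}

\begin{proof}
Let $S=\cl A$ with $1\le|A|\le8t$. We grow a subgraph $F$, starting from the vertices $A$ and no edges. Let $S(F)$ consist of the vertices of $F$ and the neighbors of its rows. If $S(F)$ is not closed, then two of its columns are joined by a path of length $2$ or $4$ whose interior vertices all lie outside $S(F)$; pass to a subpath if necessary. Add this path to $F$. For each endpoint that was not yet in $F$, add also an edge joining it to an old row of $F$.

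Each step adds at most five vertices, of which at most two are rows, and it adds one more edge than it adds vertices. After $s$ steps,
\[
|V(F)|\le|A|+5s,\qquad|E(F)|-|V(F)|=s-|A|,
\]
and $F$ has at most $|A|+2s$ rows. When the process stops, $S(F)=S$, and the rows of $S$ are those of $F$.

Let $r=2$. If $s$ reached $|A|$, then $F$ would contain a cycle of length at most $48t$. So $S$ has at most $24t$ rows. A cycle in $G[S]$ would again have length at most $48t$, so $G[S]$ is a forest.

Let $r\ge3$. If $s$ reached $2|A|$, then $F$ would have $k\le11|A|\le88t$ vertices and $k+|A|\ge12k/11$ edges. So $S$ has at most $40t$ rows. Suppose that $G[S]$ has a subgraph of minimum degree at least $3$, with $a$ rows. If it has more than $a$ columns, keep only $a$ of them. In either case we get at least $3a$ edges on at most $2a\le80t$ vertices, which is impossible. Every subgraph of $G[S]$ thus has a vertex of degree at most $2$, and this gives the ordering.
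\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose vectors $\bar u_i,\bar v_j\in\R^{r-1}\times\{0\}$ whose first $r-1$ coordinates are, all together, algebraically independent over $\mathbb Q$. Put $\bar X_{ij}=\langle\bar u_i,\bar v_j\rangle$. Fix a $t$-sparse graph $G$ and let $\bar y=\bar X_E$.

Attach variables $u_i\in\R^r$ to row $i$, and variables $v_j\in\R^r$ and $w_j\in\R$ to column $j\in\{1,\dots,n\}$. Give the coordinates of $u_i$ weight $3$ and all other variables weight $1$. In these variables, degree means weighted degree. The support of a monomial is the set of vertices whose variables occur in it; its size is at most the degree.

Let $P(S)$ be the polynomial ring in the variables of a vertex set $S$. Put $\nu_j=\mathbf e_r+j\mathbf e_1\in\R^r$. For $y\in\R^E$, let $V_y(S)$ be the set of real solutions of
\[
\langle u_i,v_j\rangle=y_{ij}\quad(ij\text{ an edge of }G[S]),\qquad w_j\langle\nu_j,v_j\rangle=1\quad(j\text{ a column of }S).
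\]
Let $\mathcal I_y(S)\subset P(S)$ be its vanishing ideal. Note that $\mathcal I_y(S)\subset\mathcal I_y(S')$ when $S\subset S'$. Write $V$ and $\mathcal I$ for these objects when $y=\bar y$ and $S$ is the whole vertex set.

\medskip\noindent\emph{Step 1: local solutions extend.}
Let $S$ be closed. Call a row $i\notin S$ a boundary row if it has a neighbor in $S$. That neighbor is unique, and we denote it by $c(i)$. For a column $j\notin S$ adjacent to a boundary row $i$, put $c(j)=c(i)$. This does not depend on $i$, because $S$ contains the paths of length $4$ between its columns. For the other columns outside $S$, put $c(j)=0$. In both cases $c(j)\ne j$.

Let $\varphi_S$ be the ring homomorphism into $P(S)$ that fixes the variables of $S$ and substitutes
\begin{align*}
u_i&\mapsto\bar u_i+\big(\bar y_{ic}-\langle\bar u_i,v_c\rangle\big)w_c\,\nu_c&&\text{for a boundary row $i$, where $c=c(i)$},\\
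u_i&\mapsto\bar u_i&&\text{for the other rows outside $S$},\\
v_j&\mapsto\bar v_j-c(j)\,\bar v_{j1}\mathbf e_r,\qquad w_j\mapsto\frac1{(j-c(j))\,\bar v_{j1}}&&\text{for the columns outside $S$}.
\end{align*}
These formulas extend every point of $V_{\bar y}(S)$ to a point of $V$. To see this, note first that the equations for the $w_j$ hold, and that all edges at rows of $S$ lie in $G[S]$. The edge from a boundary row to $c$ is satisfied because $w_c\langle\nu_c,v_c\rangle=1$. Every remaining edge $ij$ has $j\notin S$. It is satisfied because $\langle\bar u_i,v_j\rangle=\bar y_{ij}$ and, when $i$ is a boundary row, $\langle\nu_{c(i)},v_j\rangle=0$.

Hence $\varphi_S(\mathcal I)\subset\mathcal I_{\bar y}(S)$. Taking $S=\emptyset$ shows that $V$ is nonempty. Observe also that $\varphi_S$ strictly lowers the degree of every monomial that is not in $P(S)$.

\medskip\noindent\emph{Step 2: standard monomials are local.}
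Fix a total order on the monomials that refines the degree. A monomial of $P(S)$ is \emph{standard} for an ideal of $P(S)$ if it is not congruent to a linear combination of smaller monomials of $P(S)$. The standard monomials are a basis of the quotient. Reduction to this basis, the \emph{normal form}, does not raise the degree.

Let $\mathcal B$ be the set of standard monomials for $\mathcal I$. For closed $S$, we claim that the standard monomials for $\mathcal I_{\bar y}(S)$ are exactly those of $\mathcal B\cap P(S)$. One inclusion follows from $\mathcal I_{\bar y}(S)\subset\mathcal I$. For the other, suppose that a monomial $\xi\in P(S)$ is congruent modulo $\mathcal I$ to a combination of smaller monomials, and apply $\varphi_S$. Each smaller monomial is either fixed or replaced by monomials of lower degree. So $\xi$ is not standard for $\mathcal I_{\bar y}(S)$.

\medskip\noindent\emph{Step 3: perturbing the data.}
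Let $S$ be small. Consider the Jacobian of the inner products $\langle\bar u_i,\bar v_j\rangle$, taken over the edges of $G[S]$, with respect to the first $r-1$ coordinates of the vectors. In the ordering of Lemma~\ref{lem:closure} it is block triangular, and each diagonal block consists of at most $r-1$ generic vectors of $\R^{r-1}$. It therefore has full row rank. Hence the coordinates of $\bar y$ on $G[S]$ are algebraically independent over $\mathbb Q$.

We use two standard consequences of quantifier elimination and cell decomposition \cite{BPR}. A set that is semialgebraic over $\mathbb Q$ contains a neighborhood of each of its points with algebraically independent coordinates. A function that is semialgebraic over $\mathbb Q$ is continuous at such points.

Whether a given monomial is standard for $\mathcal I_y(S)$ is a first-order condition over $\mathbb Q$ on the restriction of $y$ to $G[S]$. The coefficients of its normal form are likewise semialgebraic over $\mathbb Q$. Only finitely many monomials and sets $S$ concern us. So the following holds for all $y$ near $\bar y$ and all small $S$: in degree at most $8t$, the standard monomials for $\mathcal I_y(S)$ are those of $\mathcal B\cap P(S)$, and normal forms are continuous at $y=\bar y$.

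For a monomial $\xi$ of degree at most $8t$, let $N_y\xi$ be its normal form modulo $\mathcal I_y(\cl\supp\xi)$. Extend $N_y$ linearly. If a small set $S$ contains $\supp\xi$, then $\xi-N_y\xi\in\mathcal I_y(S)$, and the monomials of $N_y\xi$ are standard for $\mathcal I_y(S)$. Thus $N_y$ agrees with the normal form modulo $\mathcal I_y(S)$ on $P(S)$, in degree at most $8t$. It follows that
\begin{align}
N_y\big((\langle u_i,v_j\rangle-y_{ij})\,q\big)&=0&&(ij\in E,\ \deg q\le8t-4),\label{eq:edge}\\
N_y\big((p-N_yp)\,q\big)&=0&&(\deg p+\deg q\le8t).\label{eq:mult}
\end{align}
Indeed, by linearity we may take $p$ and $q$ to be monomials. The argument of $N_y$ then lies in $\mathcal I_y(S)$ for a small set $S$, namely $\cl(\{i,j\}\cup\supp q)$ in \eqref{eq:edge} and $\cl(\supp p\cup\supp q)$ in \eqref{eq:mult}.

\medskip\noindent\emph{Step 4: the functional.}
The monomials of $\mathcal B$ are linearly independent as functions on $V$. Choose a finite subset of $V$ on which those of degree at most $4t$ remain independent, and let $\mu$ be the average over this subset. Let $R_0$ exceed all the values $|\langle u_i,v_j\rangle|$ on it, for $(i,j)\in[m]\times[n]$.

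Put $\Lambda_y(p)=\mu(N_yp)$ for $\deg p\le8t$. Then $\Lambda_y(1)=1$, and $\Lambda_y\to\mu$ as $y\to\bar y$. Let $g$ be $1$ or one of the polynomials $R_0^2-\langle u_i,v_j\rangle^2$. If $\deg g+2\deg p\le8t$, then \eqref{eq:mult} with $q=g\,(p+N_yp)$ gives
\[
\Lambda_y(gp^2)=\Lambda_y\big(g\,(N_yp)^2\big).
\]
On the span of the monomials of $\mathcal B$ of degree at most $4t-\frac12\deg g$, the form $p\mapsto\mu(gp^2)$ is positive definite. By continuity, so is $p\mapsto\Lambda_y(gp^2)$ for $y$ near $\bar y$. Hence $\Lambda_y(gp^2)\ge0$ for every $p$ with $\deg g+2\deg p\le8t$.

Define $L_y$ by substituting $X_{ij}=\langle u_i,v_j\rangle$, which has degree $4$, and then applying $\Lambda_y$. The minors of order $r+1$ vanish identically under this substitution. So $L_y\in\cL_t(R_0)$ for all $y$ in a neighborhood of $\bar y$. By \eqref{eq:edge}, $L_y((X_e-y_e)q)=0$ for $e\in E$ and $\deg q\le2t-1$. Moreover
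\[
\tr L_y\le\tau:=\sum_{|\alpha|\le t}R_0^{2|\alpha|}.
\]

\medskip\noindent\emph{Step 5: the open set.}
There are finitely many graphs on the given rows and columns, and $\cL_t(R)$ increases with $R$. So we may use the same $R_0$ and $\tau$ for all $t$-sparse graphs. Add a large number to the entry $f$ of $\bar X$. The resulting matrix has rank $r$, and it agrees with $\bar X$ on every $E$ that avoids $f$. Let $\mathcal U$ be a neighborhood of it in $\mathcal M(m\times n;r)$, so small that for all $X_0\in\mathcal U$:
\begin{itemize}
\item $|(X_0)_f|=\|X_0\|_\infty\ge2\sqrt\tau\ge R_0$;
\item Step 4 applies to $y=(X_0)_E$ for every $t$-sparse graph that avoids $f$.
\end{itemize}
Then $L_y$ is feasible for \eqref{LS} with $\Phi(L_y)=0$, so it is a minimizer. It is also feasible for \eqref{TR}, so every minimizer of \eqref{TR} has trace at most $\tau$. Finally, $\tr L\le\tau$ implies $|L(X_f)|\le\sqrt\tau\le\frac12|(X_0)_f|$.
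\end{proof}

\begin{corollary}\label{cor:lower}
Both programs fail at level $t$ on a nonempty open set of rank-$r$ matrices in each of the following cases.
\begin{enumerate}
\item[(a)] $r=2$, $G$ has girth $g$, and $t<g/48$.
\item[(b)] $r\ge3$, $G$ has girth $g$, and $88t<(13/11)^{g/2-1}$.
\item[(c)] $r\ge3$, $m=n$, each entry is observed independently with probability $d/n$, where $d\ge1$ and $d^{12}=o(n)$, and $t\le cn/d^{12}$ for an absolute constant $c>0$. Here the open set does not depend on $G$, and the failure has probability tending to $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate. For (b), a graph of average degree $\bar d\ge2$ and even girth $g$ has at least $(\bar d-1)^{g/2-1}$ vertices \cite{AHL}. Apply this with $\bar d\ge24/11$.

For (c), take $c=(4\mathrm e)^{-11}/88$. For $k\le88t$ and $q=\lceil12k/11\rceil$, the expected number of subgraphs with $k$ vertices and $q$ edges is at most
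\[
\binom{2n}{k}\binom{\lfloor k^2/4\rfloor}{q}\Big(\frac dn\Big)^q\le\Big(\frac{2\mathrm en}{k}\Big)^k\Big(\frac{kd}{n}\Big)^{12k/11}=\Big(2\mathrm e\,\big(kd^{12}/n\big)^{1/11}\Big)^k .
\]
This is at most $2^{-k}$, and it tends to zero for each fixed $k$. The sum over $k$ therefore tends to zero. The probability that $f\in E$ also tends to zero.
\end{proof}

These failures are not caused by a lack of uniqueness. There is $k_r=O(r^3)$ such that every generic rank-$r$ matrix is determined by its entries on any $(k_r+1)$-connected bipartite graph \cite[Theorem 1.4]{GJJV}. For fixed $r$ and $d=\log^2n$, the random graph has this connectivity with high probability. Yet for $r\ge3$ the hierarchy fails on it up to level $cn/\log^{24}n$.

Similarly, the bipartite Ramanujan graphs of \cite{LPS} have fixed degree $d$ and girth $\Omega(\log n)$. They are connected and vertex-transitive, so their connectivity is at least $2d/3$ \cite{Watkins}. For large $d$ they determine generic matrices, while the level required is $\Omega(\log n)$ for $r=2$ and $n^{\Omega(1)}$ for $r\ge3$.

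\section{Connections with existing work}\label{sec:related}

\subsection{(Pseudo-)random sampling and incoherence}

Nuclear norm minimization recovers incoherent matrices from $rn\,\mathrm{polylog}(n)$ random entries \cite{CT,Recht}; see \cite{Yan} for a recent bound with a single logarithm. On Ramanujan graphs, exact recovery is known under stronger forms of incoherence \cite{BJ,BV}, and $\gamma_2$-norm minimization gives approximate recovery \cite{HSS}.

Corollary~\ref{cor:lower} shows that passing to a higher fixed level of the hierarchy does not extend these exact guarantees to all generic matrices. It is a statement about these relaxations, not a claim of computational hardness. The matrices in $\mathcal U$ are very coherent, being close to a matrix of rank $r-1$ plus one large entry. The result is thus consistent with \cite{KLLST}, where most rows and columns are recovered without incoherence.

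\subsection{Deterministic/algebraic constructions}

Closable graphs, and the algorithm that solves one minor at a time, are due to Kir\'aly, Theran and Tomioka \cite{KT,KTT}. The use of kernel vectors in Corollary~\ref{cor:blocks} comes from Pimentel-Alarc\'on, Boston and Nowak \cite{PBN}. What we add on these graphs is the level of the relaxation and its behavior under noise. Exactness at a fixed level was known in rank one \cite{CD,AKY}. For $r\ge2$, we know of no earlier bound on the level for the graphs of \cite{Cosse} that is independent of their size.

Our upper bounds draw on three earlier ideas. The kernel of a moment matrix behaves like an ideal \cite{LLR}. Sums of squares simulate polynomial calculus on Boolean systems at twice the degree \cite{Berkholz}. Exactness of a semidefinite relaxation can persist under perturbation of the data \cite{CAPT}. Here the chain consists of linear forms, which avoids the doubling of the degree, and the estimates are quantitative.

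The local normal forms in Theorem~\ref{thm:lower} follow the method of Razborov \cite{Razborov} and Alekhnovich and Razborov \cite{AR}. The closure and the substitution that lowers the order are modeled on the coloring lower bounds of \cite{RT,CRNPR}. That method produces linear functionals with no positivity. We obtain positivity by deforming a true measure on the completions of data of lower rank.

We do not characterize the graphs on which a fixed level succeeds. Many graphs neither carry a chain nor are locally sparse, and for them the question remains open.

\end{document}
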